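\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\head}{\mathit{head}}
\newcommand{\tail}{\mathit{tail}}
\newcommand{\first}{\mathit{first}}
\newcommand{\ex}{\mathit{ex}}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Bounding the Graph Cuts of the BDD Apply Operation\\
  across Any Number of Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
  The BDD package Adiar uses levelised graph cuts to predict how much memory an
  operation on Binary Decision Diagrams (BDDs) needs. This rests on a theorem of
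  S{\o}lvsten and van de Pol: for $i \in \{1,2\}$, the maximum $i$-level cut of
  the unreduced output of Apply is at most the product of those of its inputs.

  We improve this theorem in two ways. For $i \in \{1,2\}$, we give a bound that
  is never worse and that is linear rather than quadratic in the input cuts when
  the inputs have bounded quasi-reduced width. For every larger $i$, and for
  unrestricted directed cuts, we prove that the product bound holds up to a
  factor of $2$. If arcs to shortcutting terminals may be left uncounted, this
  factor is optimal for every $i \geq 3$. If all arcs are counted, the optimal
  factor is exactly $15/8$ for $i = 3$ and lies between $15/8$ and $2$ for every
  larger finite $i$.

  We also show that the maximum $3$-level cut of a directed acyclic graph with
  non-negative weights is computable in polynomial time, which settles a problem
  left open by the same authors.
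\end{abstract}

\section{Introduction} \label{sec:introduction}

Binary Decision Diagrams (BDDs)~\cite{Bryant1986} represent Boolean functions as
directed acyclic graphs (DAGs) and are widely used in verification. Their
central operation is Apply, which combines two BDDs $f$ and $g$ by a product
construction. The BDD package Adiar~\cite{Adiar2022}, which builds on work of
Arge~\cite{Arge1995}, carries out this construction level by level and keeps its
pending work in priority queues. Such a queue can be stored on disk, but it is
much cheaper to keep it in internal memory if it is known beforehand to fit.

S{\o}lvsten and van de Pol~\cite{Cuts2023} observed that the queues hold the
arcs of a cut that is confined to a few levels. They defined $i$-level cuts and,
writing $C_{i:f}$ for the size of the largest one in $f$, showed that the
unreduced output $f \times g$ of Apply satisfies
\begin{equation} \label{eq:old}
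  C_{i:f \times g} \leq C_{i:f} \cdot C_{i:g}
  \qquad \text{for } i \in \{1,2\} \enspace .
\end{equation}
Later work relies on levelised cuts~\cite{Nested2024} but, as far as we know,
has not improved this inequality.

The bound has two limitations. First, it allows every arc of one cut to be
paired with every arc of the other, even if most of these arcs lead to the same
few vertices. Second, its proof treats each node in isolation, which is only
possible when a single level is free to be split between the two sides of the
cut. For $i \geq 3$, a path may cross the cut repeatedly, and it is not clear
that any bound of this form holds with a constant independent of $i$.

\subsection{Contributions}

Our upper bounds concern the unreduced product of two ordered BDDs with a common
variable order. Unless stated otherwise, the inputs may be \emph{pruned}, i.e.\
have their arcs to some terminals removed. This models terminals that shortcut
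the operator.

Let $W_f$ be the quasi-reduced width of $f$. In Section~\ref{sec:narrow}, we
prove a bound for $i \in \{1,2\}$ that implies both \eqref{eq:old} and
\begin{equation*}
  C_{i:f \times g} \leq W_g \cdot C_{i:f} + W_f \cdot C_{i:g} \enspace .
\end{equation*}
Our main result, in Section~\ref{sec:all}, removes the restriction on $i$:
\begin{equation*}
  C_{i:f \times g} \leq
  2 \cdot \min \big( C_{i:f} \cdot C_{i:g} ,\;
                     W_g \cdot C_{i:f} + W_f \cdot C_{i:g} \big)
  \qquad \text{for all } 1 \leq i \leq \infty \enspace .
\end{equation*}
For unpruned inputs and $i = 3$, Section~\ref{sec:three} lowers the factor in
front of the product to $15/8$. The constructions in Section~\ref{sec:tight}
show that \eqref{eq:old} itself fails for every $i \geq 3$, and they supply the
lower bounds in Table~\ref{tab:constants}. We do not determine the exact factor
for unpruned inputs when $i \geq 4$.

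\begin{table}[ht]
  \centering
  \caption{The least $\kappa$ such that
    $C_{i:f \times g} \leq \kappa \cdot C_{i:f} \cdot C_{i:g}$ for all inputs.
    The case $i \leq 2$ is from \cite{Cuts2023}.}
  \label{tab:constants}
  \smallskip
  \begin{tabular}{r||c|c|c|c}
    & $i \leq 2$ & $i = 3$ & $4 \leq i < \infty$ & $i = \infty$
    \\ \hline
    Pruning allowed & $1$ & $2$    & $2$            & $2$
    \\
    Unpruned        & $1$ & $15/8$ & in $[15/8, 2]$ & in $[5/4, 2]$
  \end{tabular}
\end{table}

Along the way, we determine the complexity of the maximum $3$-level cut
(Prop.~\ref{prop:complexity}) and correct a bound in \cite{Cuts2023} on
unrestricted cuts (Cor.~\ref{cor:nodes}).

\section{Preliminaries} \label{sec:preliminaries}

\subsection{Graphs and Cuts}

All graphs are finite and directed, and may have parallel arcs. An arc
$e = u \to v$ has $\tail(e) = u$ and $\head(e) = v$. A \emph{cut} is a partition
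$(S,T)$ of the vertices, and its \emph{size} is the number of arcs from $S$ to
$T$.

A set of arcs is \emph{independent} if no vertex is the head of one of them and
the tail of another. The arcs from $S$ to $T$ are independent. Conversely, all
arcs of an independent set cross the cut where $S$ consists of their tails. This
view of cuts is standard, see e.g.~\cite{Lehel2007}. For a set of arcs $F$, let
$\alpha(F)$ be the largest size of an independent subset.

Suppose each vertex $v$ is given a subset $X_v$ of a set with $n$ elements. Each
element $c$ defines a cut with $S = \{ v \mid c \in X_v \}$. Adding up the sizes
of these cuts gives
\begin{equation} \label{eq:sets}
  \sum_{(u \to v) \in F} \abs{X_u \setminus X_v} \leq n \cdot \alpha(F)
  \enspace .
\end{equation}
A DAG with outdegrees at most $2$ has a \emph{proper colouring} $\chi$ with the
colours $1,2,3$, i.e.\ one where the ends of every arc differ: colour greedily,
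starting from the sinks.

A \emph{levelisation} of a DAG assigns to each vertex a level
$\Lcal(v) \in \N \cup \{\infty\}$ that strictly increases along every arc.

\begin{definition}[\cite{Cuts2023}]
  For $i \geq 1$ and $j \in \N$, a cut $(S,T)$ is an \emph{$i$-level cut at $j$}
  if $S$ contains all vertices with $\Lcal(v) \leq j$ and $T$ contains all
  vertices with $\Lcal(v) \geq j+i$.
\end{definition}

We also allow $i = \infty$. We call the open interval $(j,j+i)$ a \emph{window}
and the vertices with a level in it \emph{free}. An arc $u \to v$ \emph{lies in}
the window if $\Lcal(u) < j+i$ and $\Lcal(v) > j$. If $F$ is the set of these
arcs, then the maximum $i$-level cut at $j$ has size $\alpha(F)$. Indeed, only
arcs of $F$ can cross such a cut, and an independent subset of $F$ crosses the
one where $S$ consists of its tails and all vertices with $\Lcal(v) \leq j$.

\subsection{Binary Decision Diagrams}

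An Ordered BDD (OBDD) over the variables $x_1, x_2, \dots$ is a rooted DAG whose
sinks are \emph{terminals} from $\B = \{\bot,\top\}$. Each of its \emph{nodes}
tests a variable and has one outgoing $b$-arc for each $b \in \B$, leading to
its \emph{low} and its \emph{high} child. The variable indices increase along
every path, and all vertices are reachable from the root. An OBDD is
\emph{reduced} if no node has two equal children and no two nodes agree on their
variable, low child, and high child. None of our upper bounds requires this.

A node that tests $x_\ell$ is on level $\ell$ and the terminals are on level
$\infty$. As in \cite{Cuts2023}, we add an arc into the root. Its tail is a
\emph{start} vertex, which we place on level $0$.

To \emph{prune} an OBDD is to delete some terminals, other than the root, along
with their ingoing arcs. This corresponds to the weighted cuts of
\cite{Cuts2023} in which these arcs have weight $0$. A \emph{diagram} is an OBDD
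that may or may not have been pruned. The size of the maximum $i$-level cut of a
diagram $f$, over all $j$, is $C_{i:f}$. It is non-decreasing in $i$, and
$C_{\infty:f}$ is the size of the unrestricted maximum cut.

\subsubsection{The Product Construction}

The vertices of the \emph{product} $f \times g$ of two diagrams are pairs
$(u,v)$ with level $\min(\Lcal(u),\Lcal(v))$. The pair of start vertices has an
arc to the pair of roots. Along the $b$-arc of a pair on a finite level
$\ell \geq 1$, each component on level $\ell$ \emph{moves} along its own
$b$-arc, while a component on a later level \emph{waits}. The arc is absent if a
moving component has no $b$-arc. Along the arc to the root, both components
move. Only reachable pairs are kept.

For unpruned inputs, the unreduced output of Apply with an operator $\odot$
results from $f \times g$ by replacing each pair of terminals $(b,b')$ with
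$b \odot b'$. This changes no $i$-level cut, since level $\infty$ always belongs
to $T$. Suppose instead that Apply stops at terminals that shortcut $\odot$,
such as $\bot$ for conjunction. Then all arcs between the nodes of its output
appear in the product of the inputs with these terminals pruned.

\subsubsection{Width}

A vertex $v$ is \emph{live} at a finite level $\ell \geq 1$ if
$\Lcal(v) \geq \ell$ and $v$ has an ingoing arc from a level less than $\ell$.
The \emph{quasi-reduced width} $W_f$ is the largest number of vertices of $f$
that are live at the same level. For a reduced OBDD, it is the largest number of
distinct subfunctions obtained by fixing a prefix of the variables, i.e.\ the
width of the minimal complete OBDD~\cite{Wegener2000}. It may exceed the number
of nodes on every single level.

\section{Levelised Cuts of Any Depth} \label{sec:cuts}

The maximum $i$-level cut of a DAG is computable in polynomial time for
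$i \leq 2$~\cite{Cuts2023}. As noted there, the problem is NP-hard for
$i \geq 4$ by a reduction of Lampis, Kaouri, and Mitsou~\cite{Lampis2011}, while
the case $i = 3$ was left open. Independent sets of arcs resolve it directly.

\begin{proposition} \label{prop:complexity}
  The maximum $3$-level cut of a levelised DAG with non-negative rational
  weights is computable in polynomial time. If negative weights are allowed, the
  problem is NP-hard.
\end{proposition}
\begin{proof}
  Only linearly many windows differ in their effect on the vertices. Consider
  one with the levels $\ell$ and $\ell+1$. For non-negative weights, we seek an
  independent set of maximum weight among its arcs. Call an arc \emph{outer} if
  its head is on level $\ell$ or its tail is on level $\ell+1$. Two arcs of the
  window can only conflict at a free vertex. On level $\ell$, the ingoing arcs
  are outer and the outgoing ones are not. On level $\ell+1$, the reverse holds.
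  So the graph of conflicts is bipartite, and a maximum-weight independent set
  is found with one maximum flow computation.

  For the hardness, we reduce from the maximum cut of a loopless directed graph
  with $m$ arcs~\cite{Papadimitriou1991}. Make copies $v_1$ and $v_2$ of each
  vertex $v$ on the levels $1$ and $2$. Add $u_1 \to v_2$ with weight $1$ for
  each arc $u \to v$, and $v_1 \to v_2$ with weight $-m-1$ for each vertex $v$.
  Every cut is a $3$-level cut at $0$. An optimal one avoids the negative arcs,
  which means that $\{ v \mid v_1 \in S \}$ and $\{ v \mid v_2 \in T \}$ are
  disjoint. Hence, the two optima coincide.
\end{proof}

\subsection{Maximum Levelised Cuts in Diagrams and their Products}

In a diagram, the number of arcs in a window determines its maximum cut up to a
factor of $2$.

\begin{lemma} \label{lem:count}
  Let $F$ be the set of arcs in a window $(j,j+i)$ of a diagram or of a product,
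  and let $a$ of them have their tail on a level at most $j$. Then
  \begin{equation*}
    \abs{F} + a \leq 3 \alpha(F) \leq 2 \abs{F} + a \enspace .
  \end{equation*}
\end{lemma}
\begin{proof}
  Take a proper colouring $\chi$. Let $X_v = \{1,2,3\}$ if $\Lcal(v) \leq j$,
  let $X_v = \{\chi(v)\}$ if $v$ is free, and let $X_v = \emptyset$ otherwise.
  In \eqref{eq:sets}, the $a$ arcs contribute at least $2$ each and all others
  at least $1$. This is the lower bound.

  Let $I \subseteq F$ be independent, and let $s$ free vertices be tails of arcs
  in $I$. Then $\abs{I} \leq a + 2s$. Each of these $s$ vertices has an ingoing
  arc in $F \setminus I$, so $\abs{I} \leq \abs{F} - s$. Adding the first
  inequality to twice the second gives the upper bound.
\end{proof}

\begin{corollary} \label{cor:nodes}
  An unpruned OBDD $f$ with $N_f$ nodes satisfies
  $\frac{2}{3} (N_f + 1) \leq C_{\infty:f} \leq \frac{4}{3} N_f + 1$.
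\end{corollary}
\begin{proof}
  The window $(0,\infty)$ has $\abs{F} = 2N_f + 1$ and $a = 1$.
\end{proof}

The upper bound is attained by $x_1 \oplus x_2$, where the arc to the root and
the four arcs to terminals are independent. In \cite{Cuts2023}, the bound
$N_f + 1$ is stated for arbitrary cuts, which is therefore too small. This is
not caused by the arc to the root. Take a root with two children and four
grandchildren, the latter representing $x_3, \neg x_3, x_4, \neg x_4$. This BDD
has $7$ nodes, and the $10$ arcs that leave the root and the grandchildren are
independent. The bound $N_f + 1$ does hold for $1$- and $2$-level cuts, which
are the ones Adiar uses. These have no arc from $T$ to $S$, so their size is the
sum over $S$ of outdegree minus indegree.

Next, we relate the arcs of a product to those of its inputs. For each vertex
$u$ of a diagram, other than the start, fix an ingoing arc $\first(u)$ whose
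tail has the least possible level. We call these the \emph{first arcs}. For an
arc $x$ of $f \times g$ with tail $(u,v)$, its \emph{projection} $x_f$ is the
arc that $u$ moves along, or $\first(u)$ if $u$ waits. The projection $x_g$ is
defined likewise.

\begin{lemma} \label{lem:projection}
  The following hold for arcs $x$ and $y$ of $f \times g$, and also with $f$ and
  $g$ exchanged.
  \begin{enumerate}
  \item[(a)] $\head(x) = (\head(x_f), \head(x_g))$. The level of $\tail(x)$ is
    the maximum of the levels of $\tail(x_f)$ and $\tail(x_g)$, and a component
    moves exactly if it attains this maximum.
  \item[(b)] The pair $(x_f,x_g)$ determines $x$.
  \item[(c)] For each arc $e$ of $f$, there are at most $W_g$ arcs $x$ in which
    $f$ moves along $e$. If $e$ is not a first arc, these are all arcs with
    $x_f = e$.
  \item[(d)] If $\head(x_f) = \tail(y_f)$ and $x_g = y_g$, then
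    $\head(x) = \tail(y)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $(u,v)$ be on a finite level $\ell \geq 1$. On a path from the start to
  $(u,v)$, the components have moved into $u$ and $v$ from levels less than
  $\ell$. So $u$ and $v$ are live at $\ell$. In particular, the first arc of a
  waiting component leaves a level less than $\ell$, which gives (a).

  By (a), the projections determine which components move. Thereby, they
  determine the tail of $x$ and its Boolean value. This is (b).

  An arc in which $f$ moves along $e$ is determined by the $g$-component of its
  tail. This component is live at the level of $\tail(e)$, or it is the start
  vertex if $e$ is the arc to the root. This gives (c).

  In (d), the level of $\tail(y_f) = \head(x_f)$ is at least that of $\head(x)$
  and so, by (a), greater than that of $\tail(x_g) = \tail(y_g)$. Hence $f$
  moves and $g$ waits in $y$. Thus
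  $\tail(y) = (\tail(y_f), \head(y_g)) = \head(x)$.
\end{proof}

By (a), if $x$ lies in a window then so do both of its projections. Furthermore,
the tail of either projection is on an earlier level than the head of the other.

\subsection{Improving the Bound for One and Two Levels} \label{sec:narrow}

Lem.~\ref{lem:projection}(c) says that only first arcs can be paired with many
arcs of the other input. To exploit this, let $k_\ell(u) = 2$ if $u$ is on level
$\ell$ and has two outgoing arcs, and let $k_\ell(u) = 1$ otherwise. Define
\begin{equation*}
  K_{1:f} \triangleq W_f
  \qquad \text{and} \qquad
  K_{2:f} \triangleq \max_{\ell} \sum_{u \text{ live at } \ell} k_\ell(u)
  \enspace .
\end{equation*}
Clearly, $W_f \leq K_{i:f} \leq i \cdot W_f$. We also have
$K_{i:f} \leq C_{i:f}$: the first arcs of the vertices live at $\ell$ cross a
$1$-level cut, and the set stays independent if $\first(u)$ is replaced by the
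outgoing arcs of $u$ whenever $k_\ell(u) = 2$.

\begin{theorem} \label{thm:narrow}
  For diagrams $f$ and $g$ and $i \in \{1,2\}$,
  \begin{equation*}
    C_{i:f \times g} \leq K_{i:f} K_{i:g}
      + W_g (C_{i:f} - K_{i:f}) + W_f (C_{i:g} - K_{i:g}) \enspace .
  \end{equation*}
\end{theorem}
\begin{proof}
  Let $I$ be an independent set of arcs of $f \times g$ in the window
  $(\ell-1,\ell-1+i)$. For a vertex $u$ of $f$ that is live at $\ell$, let
  $d(u) \geq 1$ be its number of ingoing arcs from levels less than $\ell$. Let
  $k(u) = 1$ if $i = 1$ and $k(u) = k_\ell(u)$ if $i = 2$. Choosing the $d(u)$
  ingoing arcs of each $u$, or its two outgoing arcs if $d(u) < k(u)$, yields an
  independent set in the window. So $\sum_u \max(d(u),k(u)) \leq C_{i:f}$.

  The \emph{tokens} of $u$ are its $d(u)$ ingoing arcs and, if $d(u) < k(u)$,
  one blank token. Add blank tokens that belong to no vertex until $f$ has
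  exactly $C_{i:f}$ tokens. As $\sum_u k(u) \leq K_{i:f} \leq C_{i:f}$, we can
  mark exactly $K_{i:f}$ tokens such that each $u$ has $m(u) \geq k(u)$ marked
  ones, among them $\first(u)$. Do the same for $g$.

  If $x \in I$ leaves a level less than $\ell$, then both of its projections are
  tokens. An unmarked token is not a first arc. By
  Lem.~\ref{lem:projection}(c), at most
  $W_g (C_{i:f} - K_{i:f}) + W_f (C_{i:g} - K_{i:g})$ of these arcs $x$ have an
  unmarked projection.

  Every other arc of $I$ is of one of two kinds. Either it enters a pair $(u,v)$
  of live vertices and both its projections are marked tokens, or $i = 2$ and it
  leaves such a pair on level $\ell$. Since $I$ is independent, each pair has
  arcs of one kind only. It has at most $m(u) m(v)$ of the former kind by
  Lem.~\ref{lem:projection}(b). It has at most $k(u) k(v) \leq m(u) m(v)$ of the
  latter, since its outdegree is at most that of a moving component. The sum of
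  $m(u) m(v)$ over all pairs is at most $K_{i:f} K_{i:g}$.
\end{proof}

\begin{corollary} \label{cor:narrow}
  For diagrams $f$ and $g$ and $i \in \{1,2\}$,
  \begin{align*}
    C_{i:f \times g} &\leq
      C_{i:f} C_{i:g} - (C_{i:f} - K_{i:f}) (C_{i:g} - K_{i:g}) \enspace ,
    \\
    C_{i:f \times g} &\leq W_g C_{i:f} + W_f C_{i:g} \enspace .
  \end{align*}
\end{corollary}
\begin{proof}
  For the first bound, use $W_f \leq K_{i:f}$ and $W_g \leq K_{i:g}$. For the
  second, rewrite the bound of Thm.~\ref{thm:narrow} as
  \begin{equation} \label{eq:rewritten}
    W_g C_{i:f} + W_f C_{i:g} - W_f W_g + (K_{i:f} - W_f)(K_{i:g} - W_g)
  \end{equation}
  and use $K_{i:f} \leq 2 W_f$ and $K_{i:g} \leq 2 W_g$.
\end{proof}

So Thm.~\ref{thm:narrow} is never worse than \eqref{eq:old}, and it can be
better by an unbounded factor. For example, an unpruned conjunction of
$n \geq 2$ variables has $W_f = 2$, $K_{2:f} = 3$, and $C_{2:f} = n+1$. For two
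such inputs, the bound drops from $(n+1)^2$ to $4n+1$.

\subsection{Extending the Bound to All Levels} \label{sec:all}

Fix a window, and let $F$ and $G$ be the sets of arcs of $f$ and $g$ that lie in
it. Let $I$ be an independent set of arcs of $f \times g$ in the same window.
The \emph{fibre} of $q \in G$ is
\begin{equation*}
  I_q \triangleq \{ x_f \mid x \in I ,\ x_g = q \} \subseteq F \enspace .
\end{equation*}
By Lem.~\ref{lem:projection}(b), $\abs{I} = \sum_{q \in G} \abs{I_q}$. By
Lem.~\ref{lem:projection}(d) and its symmetric version, each fibre is
independent, and $I_q \cap I_{q'} = \emptyset$ if $\head(q) = \tail(q')$.

Each fibre has at most $\alpha(F)$ arcs. We first show that along a path of $G$
only about half of this is possible on average. Afterwards, we split $G$ into
suitable paths. Define the \emph{cost} of a directed path with $k \geq 1$ arcs
to be $\lfloor k/2 \rfloor + 1$.

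\begin{lemma} \label{lem:path}
  If $q_1, \dots, q_k \in G$ form a directed path of cost $n$, then
  $\sum_{t=1}^{k} \abs{I_{q_t}} \leq n \cdot \alpha(F)$.
\end{lemma}
\begin{proof}
  Write $I_t$ for $I_{q_t}$. For a vertex $u$ of $f$, let
  \begin{equation*}
    \lambda(u) = 1 + \abs{\{ t \mid 1 \leq t < k ,\ \Lcal(\head(q_t)) < \Lcal(u) \}}
    \enspace .
  \end{equation*}
  If $u \to v$ is in $I_t$, then $\Lcal(u) < \Lcal(\head(q_t))$ and
  $\Lcal(\tail(q_t)) < \Lcal(v)$. Hence $\lambda(u) \leq t \leq \lambda(v)$.

  Let $h(u) = \lambda(u) - 1$ if $u$ is the tail of an arc in $I_{\lambda(u)}$,
  and let $h(u) = \lambda(u)$ otherwise. We claim that every arc $u \to v$ in
  $I_t$ satisfies
  \begin{equation*}
    h(u) < t \leq h(v) \enspace .
  \end{equation*}
  The left inequality is clear if $\lambda(u) < t$, and otherwise $h(u) = t-1$.
  The right one is clear if $\lambda(v) > t$. Otherwise $h(v) = t$, since the
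  head $v$ is not a tail in the independent set $I_t$. Consecutive fibres are
  disjoint. So an arc $u \to v$ that is in any of them has $h(u) < h(v)$ and is
  in at most $\lceil (h(v) - h(u))/2 \rceil$ of them.

  The values of $h$ lie between $0$ and $k \leq 2n-1$. For $0 \leq a \leq 2n-1$,
  define a subset of $\{0, \dots, n-1\}$ by
  \begin{equation*}
    Y_a =
    \begin{cases}
      \{ 0, \dots, n - 1 - a/2 \} & \text{if $a$ is even,} \\
      \{ 1, \dots, n - (a+1)/2 \} & \text{if $a$ is odd.}
    \end{cases}
  \end{equation*}
  Then $\abs{Y_a} = n - \lceil a/2 \rceil$, and $0 \in Y_a$ exactly if $a$ is
  even. For $a < b$,
  \begin{equation*}
    \abs{Y_a \setminus Y_b}
    = \lceil b/2 \rceil - \lceil a/2 \rceil + \abs{Y_b \setminus Y_a}
    \geq \lceil (b-a)/2 \rceil \enspace .
  \end{equation*}
  The term $\abs{Y_b \setminus Y_a}$ is only needed when $a$ is odd and $b$ is
  even, and then $0 \in Y_b \setminus Y_a$. Now apply \eqref{eq:sets} with
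  $X_u = Y_{h(u)}$.
\end{proof}

\begin{lemma} \label{lem:decomposition}
  The arc set $G$ of a DAG with outdegrees at most $2$ can be partitioned into
  directed paths of total cost at most $2 \alpha(G)$.
\end{lemma}
\begin{proof}
  Let the \emph{excess} $\ex(v)$ be the outdegree of $v$ minus its indegree, and
  let $\pi = \frac{1}{2} \sum_v \abs{\ex(v)}$. The arcs of any DAG can be
  partitioned into $\pi$ paths~\cite{Alspach1974}, since removing a path from a
  source to a sink lowers $\pi$ by one. We choose such a partition with many
  single arcs, and then exhibit four cuts whose total size is at least twice its
  cost.

  \smallskip\noindent\emph{The paths.}
  Build a flow network in which a new source has an arc of capacity $\ex(v)$ to
  each vertex of positive excess, and each vertex of negative excess has an arc
  of capacity $-\ex(v)$ to a new sink. Of $G$, include only the arcs from
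  positive to negative excess, each with capacity $1$. Let $R \subseteq G$ be
  the arcs used by an integral maximum flow. In a minimum cut, let $P$ be the
  vertices of positive excess on the source's side and $N$ the vertices of
  negative excess on the sink's side. If $e(P,N)$ counts the arcs from $P$ to
  $N$, then the max-flow min-cut theorem gives
  \begin{equation*}
    \abs{R} = \sum_{v \notin P \cup N} \abs{\ex(v)} + e(P,N) \enspace .
  \end{equation*}

  Let each arc of $R$ be a path of its own, with cost $1$. Removing $R$ lowers
  $\pi$ by $\abs{R}$, so the remaining arcs split into $\pi - \abs{R}$ paths. A
  path with $k$ arcs costs at most $(k+2)/2$. Hence, twice the total cost is at
  most
  \begin{align*}
    2 \abs{R} + (\abs{G} - \abs{R}) + 2 (\pi - \abs{R})
    &= \abs{G} + \sum_{v \in P \cup N} \abs{\ex(v)} - e(P,N) \enspace .
  \end{align*}
  Let $\xi$ be $1$ on $P$, $-1$ on $N$, and $0$ elsewhere. The sum over
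  $P \cup N$ equals $\sum_v \xi(v) \ex(v) = \sum_{u \to v} (\xi(u) - \xi(v))$.
  So the right-hand side is the sum over all arcs of the \emph{demand}
  \begin{equation*}
    \omega(u \to v) = \min(2 ,\ 1 + \xi(u) - \xi(v)) \enspace .
  \end{equation*}

  \smallskip\noindent\emph{The four cuts.}
  Given sets $X_v \subseteq \{0,1,2,3\}$, say that an arc $u \to v$
  \emph{supplies} $\abs{X_u \setminus X_v}$. By \eqref{eq:sets}, the total
  supply is at most $4 \alpha(G)$. It remains to choose the sets such that the
  total supply meets the total demand.

  A vertex of $P$ has positive excess and outdegree at most $2$, and so indegree
  at most $1$. Therefore, $P$ induces a forest whose arcs point away from the
  roots. Let the roots have depth $0$. A vertex of odd depth has indegree $1$
  and outdegree $2$ in $G$. Take a proper colouring $\chi$ of the entire DAG and
  let
  \begin{equation*}
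    X_v =
    \begin{cases}
      \{ 0, \chi(v) \} & \text{if } v \notin P \cup N, \\
      \{ \chi(v) \}    & \text{if } v \in N, \\
      \{ 0,1,2,3 \}    & \text{if $v \in P$ has even depth,} \\
      \{ \chi(v) \}    & \text{if $v \in P$ has odd depth and no child in $P$,} \\
      \emptyset        & \text{if $v \in P$ has odd depth and a child in $P$.}
    \end{cases}
  \end{equation*}

  First, consider an arc $u \to v$ with $u \notin P$. If $\xi(u) < \xi(v)$, its
  demand is at most $0$. If $\xi(u) = \xi(v)$, its demand is $1$ and
  $\chi(u) \in X_u \setminus X_v$. Otherwise $\xi(u) = 0$ and $v \in N$, its
  demand is $2$, and $X_u \setminus X_v = \{0,\chi(u)\}$.

  An arc with its tail in $P$ has demand $1$ if it stays in $P$ and demand $2$
  if it leaves $P$. If it leaves $P$ from a vertex of even depth, then it
  supplies at least $4 - 2 = 2$.

  Every remaining arc is incident to exactly one vertex $v \in P$ of odd depth,
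  and we treat the three arcs at $v$ together. If $v$ has no child in $P$, they
  demand $1 + 2 + 2$ and supply $3 + 1 + 1$. Otherwise, they demand at most
  $1 + 1 + 2$, and the ingoing arc alone supplies $4$.
\end{proof}

Combining these lemmas yields our main result.

\begin{theorem} \label{thm:main}
  For diagrams $f$ and $g$ and every $1 \leq i \leq \infty$,
  \begin{equation*}
    C_{i:f \times g} \leq
    2 \cdot \min \big( C_{i:f} \cdot C_{i:g} ,\;
                       W_g \cdot C_{i:f} + W_f \cdot C_{i:g} \big) \enspace .
  \end{equation*}
\end{theorem}
\begin{proof}
  Let $F$, $G$, and $H$ be the arcs of $f$, $g$, and $f \times g$ in a window
  $(j,j+i)$, and let $I \subseteq H$ be independent. Partition $G$ as in
  Lem.~\ref{lem:decomposition} and apply Lem.~\ref{lem:path} to each path. This
  gives
  \begin{equation*}
    \abs{I} = \sum_{q \in G} \abs{I_q} \leq 2 \alpha(G) \alpha(F)
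    \leq 2 \cdot C_{i:f} \cdot C_{i:g} \enspace .
  \end{equation*}

  For the second bound, let $a_F$, $a_G$, and $a_H$ count the arcs of the three
  sets that leave a level at most $j$. In each arc of $H$, some component moves
  along an arc of $F$ or $G$ that leaves the same level. By
  Lem.~\ref{lem:projection}(c), $\abs{H} \leq W_g \abs{F} + W_f \abs{G}$ and
  $a_H \leq W_g a_F + W_f a_G$. Using both sides of Lem.~\ref{lem:count},
  \begin{equation*}
    3 \alpha(H) \leq W_g (2 \abs{F} + a_F) + W_f (2 \abs{G} + a_G)
    \leq 6 W_g \alpha(F) + 6 W_f \alpha(G) \enspace . \qedhere
  \end{equation*}
\end{proof}

\subsection{Improving the Factor by Counting All Terminal Arcs} \label{sec:three}

Without pruning, every node has exactly two outgoing arcs. This limits how many
pairs of arcs can occur together in the product, and for three levels it leads
to a smaller factor.

\begin{theorem} \label{thm:three}
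  For unpruned OBDDs $f$ and $g$,
  $C_{3:f \times g} \leq \frac{15}{8} \cdot C_{3:f} \cdot C_{3:g}$.
\end{theorem}
\begin{proof}
  Let $I$ be an independent set of arcs of $f \times g$ in the window with the
  levels $\ell$ and $\ell+1$. Write $C = C_{3:f}$. An arc of $f$ in the window
  is \emph{passing} if neither of its ends is free and \emph{entering} if only
  its head is. Let $f$ have $p$ passing arcs, and $a$ entering arcs with $r$
  distinct heads. Primed symbols denote the same quantities for $g$. Adding the
  passing arcs to an independent set in the window keeps it independent. We
  split $I$ into three parts.

  \smallskip\noindent\emph{Arcs with a passing projection.}
  Fibres are independent, whichever input they are taken in. So $I$ has at most
  $p C'$ arcs where $x_f$ is passing, and at most $p' (C - p)$ arcs where only
  $x_g$ is.

  \smallskip\noindent\emph{Other arcs with a free tail.}
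  For a vertex $u$ of $f$ that is live at $\ell+1$, let $d(u)$ count its
  non-passing ingoing arcs from levels at most $\ell$. Let
  $m(u) = \max(d(u),2)$ if $u$ is on level $\ell+1$ and $m(u) = d(u)$ otherwise.
  Choosing the corresponding ingoing or outgoing arcs of each $u$ yields an
  independent set without passing arcs. So $\sum_u m(u) \leq C - p$, and
  likewise for $g$.

  Assign an arc of this part to its head if it leaves level $\ell$, and to its
  tail if it leaves level $\ell+1$. By independence, a pair $(u,v)$ is assigned
  only ingoing or only outgoing arcs. In the former case, there are at most
  $d(u) d(v) \leq m(u) m(v)$ of them. In the latter case, there are at most
  $2 \leq m(u) m(v)$: a moving component has $m \geq 2$, and a waiting one has
  $m \geq 1$ as its projection is not passing. So this part has at most
  $(C - p)(C' - p')$ arcs, and the first two parts together have at most $C C'$.

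  \smallskip\noindent\emph{The remaining arcs.}
  Let $A$ be their number. Both of their projections are entering, so
  $A \leq a a'$. We have to show that $A \leq \frac{7}{8} C C'$.

  Exactly $r$ entering arcs of $f$ are first arcs, and each is the projection of
  at most $a'$ remaining arcs. Let $e$ be any other entering arc, and let it
  leave level $k < \ell$. A remaining arc $x$ with $x_f = e$ moves along $e$,
  and it is determined by the $g$-component $v$ of its tail. Let $g$ have $n$
  nodes on level $k$, and $y \leq r'$ entering first arcs that leave a level
  less than $k$. The vertex $v$ is one of these nodes or the head of one of
  these arcs. The $1$-level cut of $g$ at $k$ shows that $2n + y \leq C'$. So
  there are at most $n + y \leq (C' + r')/2$ choices for $v$, and
  \begin{equation} \label{eq:entering}
    A \leq r a' + (a - r) \cdot \min \big( a' ,\ (C' + r')/2 \big) \enspace .
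  \end{equation}

  At least $2r - a$ of the $r$ heads have only one entering arc, and at least
  half of these heads are on the same level. In the set of all entering arcs,
  replace the arc to each such head on that level by the head's two outgoing
  arcs. The result is independent. Hence $C \geq a + (2r - a)/2$, that is,
  $r \leq C - a/2$. Likewise, $r' \leq C' - a'/2$.

  Let $\sigma = a/C$ and $\sigma' = a'/C'$, both in $[0,1]$. If
  $\sigma \leq \frac{2}{3}$, then $A \leq a a' \leq \frac{2}{3} C C'$.
  Otherwise, let $\beta = \min(\sigma', 1 - \sigma'/4)$. From
  \eqref{eq:entering} and the bounds on $r'$ and $r$,
  \begin{align*}
    \frac{A}{C C'}
    &\leq \sigma \beta + \frac{r}{C} (\sigma' - \beta)
    \leq \sigma \beta + \Big( 1 - \frac{\sigma}{2} \Big) (\sigma' - \beta)
    \\
    &\leq \Big( 1 - \frac{\sigma}{2} \Big) \sigma'
      + \Big( \frac{3\sigma}{2} - 1 \Big) \Big( 1 - \frac{\sigma'}{4} \Big)
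    \enspace .
  \end{align*}
  The last expression is affine in each variable. At the corners of
  $[\frac{2}{3},1] \times [0,1]$, its values are $0$, $\frac{2}{3}$,
  $\frac{1}{2}$, and $\frac{7}{8}$. So it is at most $\frac{7}{8}$.
\end{proof}

\section{Tightness of the Bounds} \label{sec:tight}

Our examples are reduced OBDDs built from two kinds of parts, in which every
node tests a variable that no other node of either input tests.
\begin{itemize}
\item A \emph{selector} with the \emph{exits} $w_1, \dots, w_n$ consists of
  nodes $s_1, \dots, s_{n-1}$ on increasing levels. The high child of $s_k$ is
  $w_k$ and its low child is $s_{k+1}$, where $s_n = w_n$. The root of the OBDD
  is $s_1$.

\item A \emph{ladder} consists of nodes $z_1, \dots, z_n$ on increasing levels.
  The children of $z_k$ are $z_{k+1}$ and $z_{k+2}$, where $z_{n+1} = \bot$ and
  $z_{n+2} = \top$.
\end{itemize}
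Given a finite $i \geq 2$, we number the variables such that the levels used by
one input are at least $i$ apart. A window then contains at most one of them, so
$C_{i:f} = C_{2:f}$. Moreover, nodes on the same level will have the same
indegree and the same outdegree. It is then optimal to place them all on the
same side of a $2$-level cut, so $C_{2:f} = C_{1:f}$. As before, primes refer to
$g$.

\subsection{The Factor $2$}

\begin{proposition} \label{prop:two}
  For every finite $i \geq 3$ and all integers $p,q \geq 1$, there are reduced
  OBDDs $f$ and $g$ that, with $\bot$ pruned, satisfy $C_{i:f} = p$,
  $C_{i:g} = q$, and $C_{i:f \times g} = 2pq$.
\end{proposition}
\begin{proof}
  Let $f$ start with a selector whose exits $u_1, \dots, u_p$ are all on level
  $\ell$. The low and high children of $u_k$ are $\bot$ and $y_k$. The node
  $y_k$ tests a variable of its own, later than level $\ell+1$, and has the
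  children $\bot$ and $\top$. After pruning, the $1$-level cuts grow from $1$ to
  $p$ within the selector and then stay the same. So $C_{i:f} = p$. Build $g$ in
  the same way with $q$ exits on level $\ell+1$. Place both selectors before
  level $\ell$.

  The product has $pq$ pairs $(u,u')$ on level $\ell$, each with an ingoing arc,
  and $pq$ pairs $(y,u')$ on level $\ell+1$, each with an outgoing arc. These
  $2pq$ arcs are independent and lie in the window $(\ell-1,\ell+2)$. The
  matching upper bound is Thm.~\ref{thm:main}.
\end{proof}

For $i = \infty$, take $f = x_1$ and $g = x_2$. With $\bot$ pruned, both have a
maximum cut of size $1$, and their product is a path of three arcs with a cut of
size $2$. Without pruning, the three sizes are $2$, $2$, and $5$.

\subsection{The Factor $15/8$}

\begin{proposition} \label{prop:fifteen}
  For every finite $i \geq 3$ and every integer $m \geq 1$, there are unpruned
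  reduced OBDDs $f$ and $g$ with $C_{i:f} = C_{i:g} = 4m+1$ and
  $C_{i:f \times g} \geq 30 m^2$.
\end{proposition}
\begin{proof}
  In the order of its levels, $f$ consists of
  \begin{enumerate}
  \item a selector with the $3m$ exits $u_1, \dots, u_{2m}, t_1, \dots, t_m$;
  \item the nodes $t_k$, all on level $\ell - i$, with children $u_k$ and
    $u_{m+k}$;
  \item the nodes $u_k$, all on level $\ell$, with children $z_{2k-1}$ and
    $z_{2k}$;
  \item a ladder $z_1, \dots, z_{4m}$, later than level $\ell + 1$.
  \end{enumerate}
  Its $1$-level cuts grow to $3m$ in the first part and have size $4m$ after the
  second and the third. The indegrees in the ladder are $1,2,3,\dots,3$, so the
  largest cut has size $4m+1$. Build $g$ in the same way, with the nodes $t'_k$
  also on level $\ell - i$ but the nodes $u'_k$ on level $\ell+1$.

  The selectors test disjoint variables. So each of the $9m^2$ pairs of exits is
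  reached by an arc from a level less than $\ell - i$. Of these pairs, $4m^2$
  have the form $(u,u')$ and are on level $\ell$. The other $5m^2$ are on level
  $\ell - i$, and both of their arcs lead to pairs $(u,u')$. Hence, at least
  $4m^2 + 10m^2$ arcs have their head on level $\ell$. Level $\ell+1$ has $8m^2$
  pairs $(z,u')$ with $16m^2$ outgoing arcs. All of these $30m^2$ arcs are
  independent and lie in the window $(\ell-1,\ell+2)$.
\end{proof}

The ratio $30m^2/(4m+1)^2$ tends to $15/8$, so the factor in
Thm.~\ref{thm:three} is optimal. Already for $m = 1$, the ratio exceeds $1$.

\subsection{The Bound for One and Two Levels}

\begin{proposition} \label{prop:narrow}
  For all integers $2 \leq w \leq c-2$ and $2 \leq w' \leq c'-2$, there are
  unpruned reduced OBDDs $f$ and $g$ with at most one node per level,
  $W_f \leq w+1$, $W_g \leq w'+1$, $C_{2:f} \leq c+1$, and $C_{2:g} \leq c'+1$,
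  such that
  \begin{equation*}
    C_{1:f \times g} \geq w' c + w c' - w w' \enspace .
  \end{equation*}
\end{proposition}
\begin{proof}
  Let $f$ be a selector whose $c$ exits run cyclically through a ladder
  $z_1, \dots, z_w$. At most $w+1$ vertices are live at once. The $1$-level cuts
  grow to $c$ in the selector, and in the ladder only $z_1$ can have indegree
  less than $2$. So $C_{2:f} \leq c+1$. Build $g$ in the same way.

  Order the variables as follows: the first $w$ selector nodes of $f$, the
  selector of $g$, the remaining selector nodes of $f$, and the two ladders. In
  the product, $g$ takes each of its $c'$ exits while $f$ waits at any of its
  $w$ ladder nodes. Later, $f$ takes each of its last $c-w$ exits while $g$
  waits at any of its $w'$ ladder nodes. These $w c' + (c-w) w'$ arcs all cross
  the $1$-level cut just before the ladders.
\end{proof}

For these inputs, $K_{i:f} - W_f \leq 1$ and $K_{i:g} - W_g \leq 1$. So
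\eqref{eq:rewritten} exceeds the above lower bound by only $O(c + c')$. Hence,
for both values of $i$, Thm.~\ref{thm:narrow} is tight on this family up to a
factor that tends to $1$ as $w$ and $w'$ grow, however large $c$ and $c'$ are.

\section{Conclusion} \label{sec:conclusion}

The product bound on the cuts of Apply's unreduced output fails as soon as a cut
may span three levels. Yet, it never fails by more than a factor of $2$, however
many levels are spanned, and pruned diagrams attain this factor. For the $1$-
and $2$-level cuts that describe Adiar's priority queues, the quasi-reduced
width yields a bound that is at least as good as the product and that is linear
in the input cuts when this width is bounded.

\subsection{Related and Future Work}

Levelised cuts, the option to ignore terminals, and the idea of comparing the
arcs of a product with pairs of input arcs are all due to S{\o}lvsten and van de
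Pol~\cite{Cuts2023}. They also refine \eqref{eq:old} for outputs whose terminal
arcs are not counted. We do not subsume that refinement, and the smaller of the
two bounds can be used. Later, they applied levelised cuts to
quantification~\cite{Nested2024} and used the number of nodes per level to
enable random access on narrow inputs~\cite{Narrow2024}. That the widths of
complete OBDDs at most multiply under Apply is classical~\cite{Wegener2000}.
This alone does not bound the cuts, since arbitrarily many arcs may lead to one
live vertex.

Large directed cuts under degree restrictions were studied by Alon et
al.~\cite{Alon2007} and by Lehel, Maffray, and Preissmann~\cite{Lehel2007}.
Covering the arcs by a few cuts, as in the lower bound of Lem.~\ref{lem:count},
is a standard tool in that work. Ai et al.~\cite{Ai2023} bound the maximum
directed cut in terms of the total excess. Lem.~\ref{lem:decomposition} combines
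such covers with the path decompositions of Alspach and
Pullman~\cite{Alspach1974}.

It remains open whether the factor $15/8$ suffices for unpruned OBDDs when
$i \geq 4$. We also do not know the optimal factor in front of
$W_g C_{i:f} + W_f C_{i:g}$ in Thm.~\ref{thm:main}, and we have not treated
zero-suppressed diagrams. Finally, we have not evaluated Thm.~\ref{thm:narrow}
experimentally. Its parameters can be found by sorting the arcs by their heads
and counting first arcs per level, but in practice one would want to
over-approximate them within the existing sweeps.

\end{document}
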